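# Sampling from the Complement of Many Polyhedra: A Quasi-Polynomial Algorithm for Obstacles of Small VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that samples almost uniformly from a polytope with $k$ polyhedral obstacles removed, and estimates the remaining volume to small relative error. For non-overlapping obstacles and input length $N$, it runs in time $N^{O(\log k)}$. This holds in every dimension, however small or disconnected the remainder is. For overlapping obstacles the exponent is $O(\min\{\log\nu,\ d\log N\})$, where $\nu$ is the number of intersecting subfamilies and $d$ is the dual VC dimension. The same bound holds for every Boolean combination of the obstacles. Under the Exponential Time Hypothesis, the dependence on $\nu$ is optimal, and the dependence on $d$ is optimal up to the logarithmic factor.

## 1 Introduction

Markov Chain Monte Carlo (MCMC) methods sample from a convex body and approximate its volume in polynomial time (Dyer et al., 1991). Many feasible sets are not convex, however. In disjunctive programming, for instance, each disjunction of linear inequalities removes a polyhedron from the feasible set (Balas, 1979).

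The theory of non-convex sampling handles unions much better than complements. The method of Karp et al. (1989) applies to unions of convex bodies (Bringmann and Friedrich, 2010; Banerjee et al., 2026). Random walks apply to star-shaped bodies with a large kernel (Chandrasekaran et al., 2010). Given a warm start, they also apply to bodies with good isoperimetry and volume growth (Vempala and Wibisono, 2026). In contrast, it is NP-hard to approximate the volume of a box with other boxes removed (Bringmann and Friedrich, 2010).

Chan et al. (2020) proposed sampling from the complement of a polyhedron as a problem in its own right. They run the Shake-and-Bake chain of Boender et al. (1991) on the boundary, shoot a ray of random length outward, and show that the resulting points cover the complement. One of their motivations is that complements and intersections together can express very general sets. Their result concerns a single polyhedron, and it specifies neither a target distribution nor a running time. In this paper, we ask when the complement of *many* polyhedra can be sampled uniformly and efficiently.

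### 1.1 Motivating task

Suppose that a polytope $\mathcal X\subset\mathbb R^n$ of candidate decisions contains polyhedral regions $Q_1,\dots,Q_k$ that have already been labeled or ruled out. We want uniform samples from the part $\mathcal F$ that is still unaccounted for. The regions may leave only a few tiny, isolated gaps, so that even finding one point of $\mathcal F$ is difficult.

Known methods have exponential worst-case cost on this task, even for disjoint regions. Rejection sampling needs $\operatorname{vol}(\mathcal X)/\operatorname{vol}(\mathcal F)$ trials. The bound of Vempala and Wibisono (2026) for set differences contains the same ratio and also requires $\mathcal F$ to be connected. One can instead write $\mathcal F$ as a union of polytopes (Shaw et al., 2025), but exponentially many may be needed (Section 4.2).

### 1.2 Contributions

Theorem 1 gives a sampler and a volume estimator whose running time is quasi-polynomial whenever the obstacles have polylogarithmic dual VC dimension. This includes disjoint obstacles, obstacles that cover each point a bounded number of times, and families whose Venn diagram has polynomially many cells. No starting point or isoperimetric assumption is needed. To our knowledge, no subexponential algorithm was known even for disjoint obstacles.

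We also obtain a deterministic algorithm for deciding whether the obstacles cover $\mathcal X$ (Proposition 1), an extension to arbitrary Boolean combinations (Proposition 2), and a conditional lower bound (Theorem 2).

The main idea is to treat each facet of an obstacle as a screen that casts a convex *shadow*. After some preprocessing, every shadow is combinatorially simpler than the original instance by a constant factor, so we can sample from it recursively. The shadows need not cover $\mathcal F$, but a random ray followed by a short random walk spreads their samples over the rest.

The ray step is adapted from Chan et al. (2020). Recursions that shrink a combinatorial quantity by a constant factor appear in Yannakakis (1991) and Fredman and Khachiyan (1996). Counting shattered sets goes back to Pajor (1985), and we use the version for partial concepts of Alon et al. (2021).

## 2 Preliminaries

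All polyhedra are defined by strict rational inequalities, and a polytope is a bounded polyhedron. Strictness affects only null sets, and it makes obstacles that merely touch disjoint.

Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be a non-empty polytope. For $1\le m\le M$, let $s_m(x):=b_m-a_m^{\mathsf T}x$, with integer coefficients and $a_m\ne0$. Given a partition $I_1,\dots,I_k$ of $\{1,\dots,M\}$, define
$$Q_i:=\{x\mid s_m(x)>0\ \text{for all } m\in I_i\},\qquad \mathcal F:=\mathcal X\setminus\bigcup_{i=1}^k\operatorname{cl}(Q_i).$$
We may assume that each $Q_i$ is non-empty and that its inequalities define distinct hyperplanes. By *the hyperplanes* we mean the sets $\{s_m=0\}$. Let $N$ be the encoding length of the instance together with an accuracy $\varepsilon\in(0,1/2)$.

We measure overlap in two ways.

- Let $\nu$ be the number of sets $S\subseteq\{1,\dots,k\}$, including the empty set, with $\mathcal X\cap\bigcap_{i\in S}Q_i\neq\emptyset$.
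- Let $d$, the *dual VC dimension*, be the largest size of a set $S$ with the following property. For every $S'\subseteq S$, some point of $\mathcal X$ lies in $Q_i$ for all $i\in S'$ and outside $\operatorname{cl}(Q_i)$ for all $i\in S\setminus S'$.

Then $d\le\log_2\nu\le k$. Our running times depend on
$$h:=1+\min\{\log_2\nu,\ d\log_2(M+1)\}.$$
For disjoint obstacles, $\nu\le k+1$. If no point lies in more than $p$ obstacles, then $\nu\le(k+1)^p$.

We write $\mathbb B(x,r)$ for an open Euclidean ball, and we use four standard tools.

**(P1)** Linear programs can be solved in polynomial time. If each inequality of a polytope has encoding length at most $\varphi$, then each vertex has encoding length at most $4n^2\varphi$ (Schrijver, 1986, Theorem 10.2). Hence $\mathcal X\subseteq\mathbb B(0,2^{\operatorname{poly}(N)})$, and $\operatorname{vol}(\mathcal F)\ge2^{-\operatorname{poly}(N)}$ unless $\mathcal F=\emptyset$.

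**(P2)** For a non-empty polytope $C$, one can compute in polynomial time affine coordinates in which $\mathbb B(0,1)\subseteq C\subseteq\mathbb B(0,\rho)$, where $\rho:=2n^2$ (Grötschel et al., 1988, Section 4.6). We call these *rounded coordinates*.

**(P3)** A Hit-and-Run (HR) step in a convex body picks a uniform direction and moves to a uniform point of the corresponding chord. It is reversible with respect to volume (Smith, 1984). Suppose that the body contains a ball of radius $r_1$ and lies in a ball of radius $r_2$, and that the initial density is at most $\omega$ times the uniform density. Then $O(n^2(r_2/r_1)^2\log(\omega/\tau))$ steps bring the total variation distance from uniform below $\tau$ (Lovász and Vempala, 2006a, Theorem 1.1).

**(P4)** The volume of a polytope can be estimated within a factor $1\pm\varepsilon$, with failure probability $\tau$, in time $\varepsilon^{-2}$ times a polynomial in its encoding length and $\log(1/(\varepsilon\tau))$ (Lovász and Vempala, 2006b).

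As is customary for geometric random walks, real arithmetic and draws from standard distributions have unit cost. Linear programs are solved exactly over the rationals.

Finally, fix $L:=N^c$ and $\delta:=2^{-L}$, where $c$ is a sufficiently large integer constant. Factors written $2^{\operatorname{poly}(N)}$ never depend on $c$, so we may assume that $\delta\,2^{\operatorname{poly}(N)}\le\sqrt\delta$ for each of them.

## 3 Sampling from the complement of many polyhedra

We first define shadows and prove their two key properties. We then describe the algorithm and analyze it.

### 3.1 Shadows

Fix a polytope $C\subseteq\mathcal X$, an index $g\in I_i$, and $\theta>0$ such that the *cap* $B:=C\cap\{s_g>\theta\}$ is non-empty. Think of $B$ as a light source and of the face of $Q_i$ on $\{s_g=0\}$ as a screen. The *shadow* associated with $B$ is the polytope
$$A:=\{y\in C\mid s_g(y)<0,\ \ s_m(y)>\kappa_ms_g(y)\ \text{for all } m\in I_i\setminus\{g\}\},$$
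where $\kappa_m:=\min_{b\in\operatorname{cl}(B)}s_m(b)/s_g(b)$. Each $\kappa_m$ is attained at a vertex and can be found by linear programming.

If $s_g(y)<0$ and $b\in\operatorname{cl}(B)$, then the segment $[y,b]$ meets $\{s_g=0\}$ at a single point $p(y,b)$, and
$$s_m(p(y,b))=\frac{s_g(b)}{s_g(b)-s_g(y)}\left(s_m(y)-s_g(y)\frac{s_m(b)}{s_g(b)}\right).$$
Therefore, for $y\in C$ with $s_g(y)<0$,
$$y\in A\iff s_m(p(y,b))>0\ \text{ for all } b\in\operatorname{cl}(B),\ m\in I_i\setminus\{g\}.\tag{1}$$
In particular, every segment from $A$ to $B$ meets $Q_i$, just after it crosses the hyperplane.

We measure the complexity of a polytope $D\subseteq\mathcal X$ by one of two set families.

- $\Sigma_1(D)$ consists of the sets $S\subseteq\{1,\dots,k\}$ such that $\bigcap_{i\in S}Q_i$ meets $D$.
- For $m\in I_i$, put $Z_m^1:=Q_i$ and $Z_m^0:=\{s_m<0\}$. Then $\Sigma_2(D)$ consists of the sets $S\subseteq\{1,\dots,M\}$ such that $\bigcap_{m\in S}Z_m^{\tau_m}$ meets $D$ for every $\tau\in\{0,1\}^S$.

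In both cases we call these intersections the *test sets* of $S$. They are convex. Both families are closed under taking subsets, grow with $D$, and are empty only when $D$ is empty.

By definition, $|\Sigma_1(\mathcal X)|=\nu$. A member of $\Sigma_2(\mathcal X)$ contains at most one index from each obstacle, and these obstacles realize all patterns of membership. It therefore has at most $d$ elements, so $|\Sigma_2(\mathcal X)|\le(M+1)^d$.

Either family can be listed in order of increasing set size, by trying to extend each known member by one element. When $S$ is reached, its $2^{|S|}$ subsets have already been listed. The number of linear programs solved is thus polynomial in $N$ and the length of the list so far. By listing both families for $\mathcal X$ in alternation, we find the smaller one. We use that type throughout, denote it by $\Sigma$, and set $\Phi(D):=|\Sigma(D)|$. Then $\Phi(\mathcal X)\le2^{h-1}$, and evaluating $\Phi$ takes $N^{O(1)}2^{O(h)}$ linear programs.

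The first property is that a cap and its shadow cannot both be complex.

**Lemma 1.** *Let $C\subseteq D\subseteq\mathcal X$ be polytopes, and let $B$ be a cap of $C$ with shadow $A$. Then*
$$2\Phi(A)+\Phi(B)\le2\Phi(D).$$
*In particular, $\Phi(B)>\frac23\Phi(D)$ implies $\Phi(A)<\frac23\Phi(D)$.*

*Proof.* Let $S\in\Sigma(A)\cap\Sigma(B)$. Each test set of $S$ contains a segment from $A$ to $B$, so it meets $D\cap Q_i$. It also meets $A\subseteq D\cap\{s_g<0\}$. Put $e:=i$ if $\Sigma=\Sigma_1$, and $e:=g$ if $\Sigma=\Sigma_2$. We have just shown that $S\cup\{e\}\in\Sigma(D)$.

No member of $\Sigma(A)$ contains $e$, because $A\cap Q_i=\emptyset$. Hence $S\mapsto S\cup\{e\}$ injects $\Sigma(A)\cap\Sigma(B)$ into $\Sigma(D)\setminus\Sigma(A)$, and
$$\Phi(A)+\Phi(B)-\Phi(D)\le|\Sigma(A)\cap\Sigma(B)|\le\Phi(D)-\Phi(A).\qquad\square$$

The second property is that a typical ray passes through a shadow just before it leaves $\mathcal F$. Let $x$ lie on none of the hyperplanes. For distinct indices $m,g$ of the same obstacle, define
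$$e_{m,g}:=s_m-\frac{s_m(x)}{s_g(x)}\,s_g.$$
This affine function vanishes at $x$ but not identically, so its gradient is non-zero. For $\eta\in(0,1]$, call a unit vector $r$ *$\eta$-generic at $x$* if $|r^{\mathsf T}\nabla e_{m,g}|\ge\eta\|\nabla e_{m,g}\|$ for all such pairs. The next lemma holds in any affine coordinates.

**Lemma 2.** *Let $C\subseteq\mathcal X$ be a polytope of diameter at most $\Delta$, and let $x\in\mathcal F\cap C$ lie on none of the hyperplanes. Suppose that $r$ is $\eta$-generic at $x$ and that the ray from $x$ in direction $r$ first leaves $\mathcal F$ at $w=x+\xi^*r\in C$. Then there is an index $g$ with $s_g(x)<0=s_g(w)$ and the following property. If a cap $B=C\cap\{s_g>\theta\}$ has distance at least $\alpha>0$ from $\{s_g=0\}$, then its shadow $A$ satisfies*
$$x+\xi r\in\mathcal F\cap A\qquad\text{whenever}\qquad\Big(1-\frac{\eta\alpha}{2\Delta}\Big)\xi^*<\xi<\xi^*.$$

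*Proof.* The point $w$ lies in some $\operatorname{cl}(Q_i)$, and no earlier point of the ray does. Hence some $g\in I_i$ satisfies $s_g(x)<0=s_g(w)$.

Let $m\in I_i\setminus\{g\}$. Then $e_{m,g}(w)=s_m(w)\ge0$ and $e_{m,g}(x)=0$, so genericity gives $e_{m,g}(w)\ge\eta\xi^*\|\nabla e_{m,g}\|$. Thus $e_{m,g}>0$ on $\mathbb B(w,\eta\xi^*)$. Since $e_{m,g}=s_m$ on $\{s_g=0\}$,
$$s_m>0\quad\text{on}\quad\{s_g=0\}\cap\mathbb B(w,\eta\xi^*).\tag{2}$$

Let $y:=x+\xi r$ and $\lambda:=\xi^*-\xi$. Then $y\in\mathcal F\cap C$ and $s_g(y)<0$. The point $y$ is within distance $\lambda$ of $\{s_g=0\}$, while each $b\in\operatorname{cl}(B)$ is at distance at least $\alpha$ on the other side. So $\|p(y,b)-y\|\le\lambda\Delta/\alpha$. Since $\alpha\le\Delta$,
$$\|p(y,b)-w\|\le2\lambda\Delta/\alpha<\eta\xi^*.$$
By (1) and (2), $y\in A$. $\square$

### 3.2 The algorithm

Let $T=\operatorname{poly}(n)$ be a number of HR steps that suffices in (P3) for $r_1=1/2$, $r_2=\rho$, $\omega=(8n\rho)^n$ and $\tau=1/6$. Set
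$$\beta:=\frac1{64n^3},\quad \eta:=\frac1{192\,n\rho M^2T},\quad \zeta:=\frac{\eta\beta}{4\rho},\quad p_0:=\frac{\zeta}{72\,T^2L},\quad H:=\Big\lceil\frac L{p_0}\Big\rceil.$$
These numbers and their reciprocals are polynomially bounded in $N$.

A polytope $C$ is *thin* if it contains no open axis-parallel cube of side $\delta$ in the original coordinates. This can be tested by linear programming. If $C$ is not thin, let $\sigma_g$ be the smallest integer power of two that is at least $\sup_C|s_g|$. Call $g$ *deep* if $\sup_Cs_g>2\beta\sigma_g$. For deep $g$, let
$$B_g:=C\cap\{s_g>\beta\sigma_g\},$$
and let $A_g$ be the shadow associated with $B_g$. These objects are recomputed whenever $C$ changes.

Algorithm 1 builds a tree of polytopes with root $\mathcal X$ and gives each node $D$ a weight $V(D)$. It cuts simple caps off $D$ for as long as it can. What remains is the *core*, and Lemma 1 ensures that all its shadows are simple.

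---

**Algorithm 1** Build$(D)$

1. Set $C\leftarrow D$.
2. **While** $C$ is not thin and some deep $g$ has $\Phi(B_g)\le\frac23\Phi(D)$, make $B_g$ a *cap child* of $D$ and set $C\leftarrow C\cap\{s_g<\beta\sigma_g\}$.
3. If the core $C$ is thin, set $W\leftarrow0$. Otherwise round $C$ by (P2), and use HR to estimate $\operatorname{vol}(\mathcal F\cap C)/\operatorname{vol}(C)$ within $\pm1/16$.
   - If the estimate is at least $3/16$, call $C$ *dense*. Let $W$ be an estimate of $\operatorname{vol}(C)$ within a factor $1\pm\varepsilon/20$.
   - Otherwise call $C$ *sparse*. Make every non-empty $A_g$ with $g$ deep a *shadow child* of $D$.
4. Run Build on each child. If $C$ is sparse, set $W\leftarrow2H\sum_gV(A_g)$, summed over the shadow children.
5. Set $V(D)\leftarrow W+\sum_BV(B)$, summed over the cap children.

---

We next define a Markov kernel $\Gamma$ that searches for shadows in a sparse core $C$. Distances here are measured in the rounded coordinates of $C$, while volumes always refer to the original coordinates. Put $C':=(1-\frac1{4n})C$. A positive random variable is *log-uniform* if its logarithm is uniform.

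**The probe $\Gamma(x,\cdot)$.** Given $x\in C$, draw $j$ uniformly from $\{0,\dots,T\}$ and $z$ uniformly from $\mathbb B(0,1/4)$.

- If $j=T$, draw $t$ log-uniformly from $[\delta^2,\frac1{2n}]$ and return $(1-t)x+tz$.
- If $j<T$, set $t:=\frac1{2n}$ and $x_0:=(1-t)x+tz$. Note that $x_0\in(1-\frac3{8n})C\subseteq C'$. Take $j$ HR steps in $C'$ to reach $x_j$. Return $x_j+\xi r$, where $r$ is a uniform unit vector and $\xi$ is log-uniform on $[\delta^2,2\rho]$.

**The reversed probe $\Gamma^*(y,\cdot)$.** Draw $j,z,t,r,\xi$ with the same laws. If $j=T$, set $u:=y$. If $j<T$, fail unless $y-\xi r\in C'$, and let $u$ be the result of $j$ HR steps in $C'$ from $y-\xi r$. Set $x:=(u-tz)/(1-t)$. If $x\in C$, return $x$ with probability $\frac12(1-t)^{-n}$, which is at most $1$. In all other cases, fail.

For measurable $E,U\subseteq C$, we have
$$\int_U\Gamma^*(y,E)\,dy=\frac12\int_E\Gamma(x,U)\,dx.\tag{3}$$
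To see this, condition on $j,z,t,r,\xi$. The map $x\mapsto(1-t)x+tz$ has Jacobian $(1-t)^n$, the HR steps are reversible, and translation by $\xi r$ preserves volume.

Algorithm 2 makes one attempt to draw a point of $\mathcal F\cap D$, assuming $V(D)>0$. A failure at any stage ends the attempt. Step 3 removes double counting as in Karp et al. (1989), and Step 5 corrects the bias of the reversed probe.

---

**Algorithm 2** Sample$(D)$

1. Select each cap child $B$ with probability $V(B)/V(D)$, or the core $C$ with probability $W/V(D)$. If $B$ is selected, return Sample$(B)$.
2. If $C$ is dense, use HR to draw $x\in C$ within total variation distance $\delta$ of uniform. Return $x$ if $x\in\mathcal F$, and fail otherwise.
3. If $C$ is sparse, select a shadow child $A_g$ with probability proportional to $V(A_g)$, and let $y\leftarrow$ Sample$(A_g)$. Fail if $y$ lies in a shadow child $A_{g'}$ with $g'<g$.
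4. Draw $x\sim\Gamma^*(y,\cdot)$. Fail unless $x\in\mathcal F$.
5. Draw $\ell$ uniformly from $\{0,\dots,H-1\}$ and run $\ell$ independent probes from $x$. Fail if any of them lands in $U:=\mathcal F\cap\bigcup_{g\text{ deep}}A_g$. Otherwise return $x$.

---

**Theorem 1.** *In time $N^{O(h)}\varepsilon^{-2}$, one call to* Build$(\mathcal X)$ *and repeated calls to* Sample$(\mathcal X)$ *produce*

1. *a number that lies within a factor $1\pm\varepsilon$ of $\operatorname{vol}(\mathcal F)$ with probability at least $1-\varepsilon$; and*
2. *if $\mathcal F\neq\emptyset$, an output whose law is within total variation distance $\varepsilon$ of the uniform distribution on $\mathcal F$.*

*In particular, $k\ge2$ disjoint obstacles can be handled in time $N^{O(\log k)}\varepsilon^{-2}$.*

### 3.3 Analysis

We first bound the size of the tree.

**Lemma 3.** *The tree has at most $2h$ levels, and each node has at most $4ML$ children. Every polytope that arises has encoding length $N^{O(h)}$. Every thin core has volume at most $\sqrt\delta$.*

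*Proof.* Each child $D'$ of $D$ satisfies $1\le\Phi(D')\le\frac23\Phi(D)$. For caps this is the loop condition. For shadows it follows from the termination of the loop and Lemma 1. So there are at most $1+\log_{3/2}2^{h-1}\le2h$ levels.

Each use of an index $g$ in Step 2 at least halves $\sup_Cs_g$, which is initially at most $2^L$. If $C$ is not thin, then $\sigma_g\ge\delta/2$, because $a_g$ is a non-zero integer vector. Hence $\sup_Cs_g>\beta\delta$ whenever $g$ is used, and $g$ is used at most $3L$ times. There are also at most $M$ shadows.

Each level adds at most $4ML$ inequalities. Those from Step 2 have encoding length $O(L)$. By (P1), forming a shadow multiplies the largest encoding length of an inequality by at most $\operatorname{poly}(n)$. This gives the bound $N^{O(h)}$.

Finally, the volume of a convex body is at most its inradius times its surface area. A thin core has inradius at most $\delta\sqrt n$, and its surface area is at most that of a ball containing $\mathcal X$. Its volume is therefore at most $\delta\,2^{\operatorname{poly}(N)}\le\sqrt\delta$. $\square$

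Next we show that the probe finds a shadow from almost every point of $\mathcal F\cap C$, however small the component containing that point is. Call a point of $C$ *regular* if its distance from each hyperplane is at least $\delta$ in rounded coordinates. The other points lie in $M$ slabs of width $2\delta$ inside $\mathbb B(0,\rho)$. They form a fraction at most $\delta\,2^{\operatorname{poly}(N)}$ of $C$.

**Lemma 4.** *Let $C$ be a core that is not thin, with $\operatorname{vol}(\mathcal F\cap C)\le\frac14\operatorname{vol}(C)$. Then $\Gamma(x,U)\ge p_0$ for every regular $x\in\mathcal F\cap C$.*

*Proof.* We show that some ray of the probe leaves $\mathcal F$ in a generic direction and through a deep index. We then apply Lemma 2.

*Some ray leaves $\mathcal F$.* Let $x_0=(1-\frac1{2n})x+\frac1{2n}z$, and let $x_1,\dots,x_T$ be the subsequent HR steps in $C'$. The point $x_0$ is uniform on a ball of radius $\frac1{8n}$ in $C'$, so its density is at most $(8n\rho)^n$ times the uniform density. Since $\operatorname{vol}(C')\ge\frac34\operatorname{vol}(C)$, the set $\mathcal F$ occupies at most a third of $C'$. By the choice of $T$, we get $\mathbb P\{x_T\notin\mathcal F\}\ge1/2$.

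Let $E_T$ be the event that the segment $[x,x_0]$ leaves $\mathcal F$. For $j<T$, let $E_j$ be the event that $x_j\in\mathcal F$ and that the ray from $x_j$ in an independent uniform direction leaves $\mathcal F$ at a point of $C'$. An HR step moves along one of two opposite rays, so
$$\mathbb P\{x_j\in\mathcal F,\ x_{j+1}\notin\mathcal F\}\le2\,\mathbb P(E_j).$$
It follows that $\mathbb P(E_T)+2\sum_{j<T}\mathbb P(E_j)\ge1/2$. Fix $j$ with $\mathbb P(E_j)\ge\frac1{6T}$.

*The ray is usually generic.* The density bound for $x_0$ also holds for all later HR steps. Hence the origin of the ray fails to be regular with probability at most $\delta\,2^{\operatorname{poly}(N)}\le\frac1{24T}$.

Given its origin, the direction $r$ of the ray is distributed as $(z'-o)/\|z'-o\|$, with $z'$ uniform on $\mathbb B(0,1/4)$. Here $o=x$ if $j=T$, and $o=0$ otherwise. For any unit vector $v$, the density of $v^{\mathsf T}z'$ is at most $2n$. Since $\|z'-o\|\le2\rho$,
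$$\mathbb P\{|v^{\mathsf T}r|<\eta\}\le\mathbb P\{|v^{\mathsf T}(z'-o)|<2\rho\eta\}\le8n\rho\eta.$$
By a union bound over at most $M^2$ pairs, $r$ fails to be $\eta$-generic with probability at most $\frac1{24T}$. So with probability at least $\frac1{12T}$, the event $E_j$ occurs with a regular origin and an $\eta$-generic direction. Condition on such a ray, and let $w$, $\xi^*$ and $g$ be as in Lemma 2.

*The index $g$ is deep.* The function $s_g$ is non-negative at some point of $C'$, namely at $w$ if $j<T$ and at $z$ if $j=T$. Since $C'+\mathbb B(0,\frac1{4n})\subseteq C$, we have $\sup_Cs_g\ge\|\nabla s_g\|/(4n)$. Also $s_g$ vanishes at $w\in C$, so $\sigma_g<4\rho\|\nabla s_g\|$. Therefore
$$\sup_Cs_g>\frac{\sigma_g}{16n\rho}=2\beta\sigma_g.$$

*The probe stops in the shadow.* Since $C\supseteq\mathbb B(0,1)$, we have $\sigma_g\ge\|\nabla s_g\|$. So $B_g$ has distance at least $\beta$ from $\{s_g=0\}$. By Lemma 2 with $\alpha=\beta$ and $\Delta=2\rho$, the points of the ray at distances in $((1-\zeta)\xi^*,\xi^*)$ lie in $U$.

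Regularity gives $\delta\le\xi^*\le2\rho$. If $j=T$, the exit occurs at $t^*=\xi^*/\|z-x\|\in[\frac{\delta}{2\rho},\frac1{2n}]$. In either case, the favorable values of the log-uniform variable form an interval of logarithmic length at least $\zeta$ inside its range. That range has logarithmic length at most $3L$. Hence
$$\Gamma(x,U)\ge\frac1{T+1}\cdot\frac1{12T}\cdot\frac{\zeta}{3L}\ge p_0.\qquad\square$$

*Proof of Theorem 1.* By Lemma 3, the tree has $N^{O(h)}$ nodes regardless of the random estimates. By (P3), (P4) and a union bound, we can run Build$(\mathcal X)$ in time $N^{O(h)}\varepsilon^{-2}$ so that, with probability at least $1-\delta$, all estimates meet their tolerances. Condition on such a tree. Then $\mathcal F$ occupies at least $1/8$ of each dense core and at most $1/4$ of each sparse core.

Put $\Lambda:=8MLH$ and $R:=(2\Lambda)^{2h}=N^{O(h)}$. In the formula for $V(D)$, each child has coefficient $1$ or $2H$, so the coefficients sum to at most $\Lambda$. A dense core has $W\le16\operatorname{vol}(\mathcal F\cap C)$. Since children are subsets of their parents, induction over the levels gives
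$$V(\mathcal X)\le R\operatorname{vol}(\mathcal F).\tag{4}$$
If $V(\mathcal X)=0$, we report volume zero. By (4), this happens whenever $\mathcal F=\emptyset$, so assume from now on that $\mathcal F\neq\emptyset$.

Define the measure $\mu_D(E):=V(D)\,\mathbb P\{\mathrm{Sample}(D)\in E\}$, with $\mu_D:=0$ if $V(D)=0$. It is the sum of the measures of the cap children and a contribution from the core:

- A thin core contributes nothing.
- A dense core contributes $W$ times the law of its HR draw, restricted to $\mathcal F$.
- A sparse core contributes $2H\sum_g\mu_{A_g}K_g$, where $K_g$ is the sub-probability kernel that Steps 3–5 apply to $y$.

Thus $\mu_D$ is a positive linear function of the contributions of the dense cores. Let $\lambda_D$ denote volume restricted to $\mathcal F\cap D$. Let $\bar\mu_D$ be the measure obtained when each dense core $C$ contributes exactly $\lambda_C$. We compare $\bar\mu_D$ with $\lambda_D$ in the norm $\|\mu\|:=|\mu|(\mathbb R^n)$.

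Consider a sparse core $C$, and suppose that each shadow supplies exactly $\lambda_{A_g}$. After Step 3, the sum of these measures is volume restricted to $U$. Write $\pi(x):=\Gamma(x,U)$. By (3), the measure after Step 4 has density $\pi(x)/2$ on $\mathcal F\cap C$. After Step 5 and multiplication by $2H$, its density is
$$2H\cdot\frac{\pi(x)}2\cdot\frac1H\sum_{\ell=0}^{H-1}(1-\pi(x))^\ell=1-(1-\pi(x))^H.$$
This lies in $[0,1]$ everywhere. By Lemma 4, it is at least $1-e^{-L}\ge1-\delta$ at regular points. The resulting measure therefore differs from $\lambda_C$ by at most $\delta\,2^{\operatorname{poly}(N)}\le\sqrt\delta$.

Discarding a thin core also costs at most $\sqrt\delta$, and sub-probability kernels do not increase the norm. Hence
$$\|\bar\mu_D-\lambda_D\|\le\sqrt\delta+\Lambda\max_{D'\text{ child of }D}\|\bar\mu_{D'}-\lambda_{D'}\|,$$
where an empty maximum is zero. It follows that $\|\bar\mu_{\mathcal X}-\lambda_{\mathcal X}\|\le R\sqrt\delta$.

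It remains to restore the errors at the dense cores. If their draws were exactly uniform, positivity would place $\mu_{\mathcal X}$ between $(1-\varepsilon/20)\bar\mu_{\mathcal X}$ and $(1+\varepsilon/20)\bar\mu_{\mathcal X}$. Each attempt makes at most one such draw, so using HR changes $\mu_{\mathcal X}$ by at most $2\delta V(\mathcal X)$ in norm.

Now $\log R=O(N\log(NL))$, $\varepsilon\ge2^{-N}$ and $\operatorname{vol}(\mathcal F)\ge2^{-\operatorname{poly}(N)}$. For a sufficiently large constant $c$, these bounds and (4) give
$$\|\mu_{\mathcal X}-\lambda_{\mathcal X}\|\le\frac\varepsilon{20}\operatorname{vol}(\mathcal F)+2R\sqrt\delta+2\delta R\operatorname{vol}(\mathcal F)\le\frac\varepsilon5\operatorname{vol}(\mathcal F).\tag{5}$$

By (4) and (5), $V(\mathcal X)>0$ and an attempt succeeds with probability $\mu_{\mathcal X}(\mathcal F)/V(\mathcal X)\ge1/(2R)$. Given success, its output is within total variation distance $\varepsilon/5$ of uniform.

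Make $O(R\varepsilon^{-2}\log(1/\varepsilon))$ independent attempts. Return the first successful point, and estimate the volume by $V(\mathcal X)$ times the fraction of successes. By the Chernoff bound, with probability at least $1-\varepsilon/5$ this estimate is within a factor $1\pm\varepsilon/5$ of $\mu_{\mathcal X}(\mathcal F)$, and in particular some attempt succeeds. Together with (5) and the probability $\delta$ of an inaccurate tree, this proves both claims. $\square$

## 4 Complexity analysis

We now apply the method to two related problems, and then show that its exponent cannot be improved in general.

### 4.1 Covering and Boolean combinations

Deciding whether polyhedra cover a given convex set is coNP-complete in general (Elbassioni and Tiwary, 2011). We know of no earlier subexponential algorithm for polyhedra that are given by inequalities and have disjoint interiors, but need not meet face to face. For this question, shadows can be used without randomness.

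**Proposition 1.** *A deterministic algorithm decides whether $\mathcal F=\emptyset$, and otherwise finds a rational point of $\mathcal F$, in $N^{O(h)}$ bit operations.*

*Proof.* At a node $D$, start with $C=D$. While some non-empty set $C\cap\{s_g>0\}$ has $\Phi$-value at most $\frac23\Phi(D)$, make it a child and replace $C$ by $C\cap\{s_g<0\}$. Each index is used at most once.

If the final $C$ is non-empty, choose a rational $z\in C$ on none of the hyperplanes, and stop if $z\in\mathcal F$. Otherwise, consider each $g$ with $C\cap\{s_g>0\}\ne\emptyset$. Take the first $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\Phi(C\cap\{s_g>\theta\})>\frac23\Phi(D)$, and make the shadow of this cap a child if it is non-empty. Then recurse on all children.

To bound the search for $\theta$, let $\varphi$ bound the encoding length of every inequality in use. If a test set meets $C\cap\{s_g>0\}$, then by (P1) the intersection has a vertex with $s_g\ge2^{-O(n^2\varphi)}$. So $\Sigma(C\cap\{s_g>\theta\})=\Sigma(C\cap\{s_g>0\})$ after $O(n^2\varphi)$ halvings. Encoding lengths thus grow by a factor $\operatorname{poly}(n)$ per level. By Lemma 1 there are at most $2h$ levels, and each node has at most $2M$ children. The running time follows.

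For correctness, suppose that $\mathcal F\cap D\ne\emptyset$ and that we do not stop at $D$. We claim that $\mathcal F$ meets a child. If it meets none of the removed pieces, then, being open, it contains a point $x\in C$ on none of the hyperplanes. The point $z$ lies in an open obstacle. So some nearby $z'\in C$ in that obstacle gives a direction from $x$ that is $\eta'$-generic for some $\eta'>0$. The ray leaves $\mathcal F$ inside $C$, and Lemma 2 gives a point of $\mathcal F$ in a shadow child. This proves the claim. Since the tree is finite, the algorithm finds a point whenever $\mathcal F\ne\emptyset$. $\square$

**Proposition 2.** *Let $f:\{0,1\}^k\to\{0,1\}$ be given by a Boolean circuit whose size is included in $N$. The sampling and volume guarantees of Theorem 1 can be achieved, in time $N^{O(h)}\varepsilon^{-2}$, for*
$$\mathcal Y:=\{x\in\mathcal X\mid f(\mathbf 1_{Q_1}(x),\dots,\mathbf 1_{Q_k}(x))=1\},$$
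*where sampling requires $\operatorname{vol}(\mathcal Y)>0$.*

*Proof.* Up to a null set, $\mathcal Y$ is a disjoint union of Venn cells
$$\Big(\mathcal X\cap\bigcap_{i\in S}Q_i\Big)\setminus\bigcup_{i\notin S}\operatorname{cl}(Q_i).$$
Each cell is an instance of our problem with no larger value of $h$. The number of non-empty cells is at most $\nu$. It is also at most $\sum_{j\le d}\binom kj\le(M+1)^d$, by the lemma of Sauer (1972). Hence it is at most $2^h$, and the same holds for every subfamily of the obstacles.

We list the non-empty cells by adding the obstacles one at a time and applying Proposition 1. We then apply Theorem 1 with accuracy $\varepsilon/10$ to the cells accepted by $f$, taking medians of $O(h+\log(1/\varepsilon))$ runs so that all volume estimates hold simultaneously. Their sum estimates $\operatorname{vol}(\mathcal Y)$. To sample, choose a cell in proportion to its estimate and sample from it. $\square$

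### 4.2 Lower bounds

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm solves 3-SAT on $q$ variables in time $2^{o(q)}$ (Impagliazzo and Paturi, 2001). A sampler or a relative-error volume estimator decides whether $\mathcal F=\emptyset$, so it suffices to treat that question. We use the standard device of grouping variables into blocks (see, e.g., Chen et al., 2006).

**Theorem 2.** *Assume the randomized ETH, and let $\psi$ be non-decreasing with $\psi(t)=o(t)$. No bounded-error algorithm decides whether $\mathcal F=\emptyset$ in time $N^{\psi(\log_2\nu)}$ or in time $N^{\psi(d)}$, even on instances with $\nu\le N$.*

*Proof.* Take a 3-CNF formula, pad it to $q=k^2$ variables, and split these into $k$ blocks of size $k$. Introduce a coordinate $x_{i,\tau}$ for each block $i$ and each assignment $\tau\in\{0,1\}^k$ of that block. Define $\mathcal X$ by three kinds of constraints:

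- all coordinates are positive;
- the coordinates of each block sum to less than $1$;
- for each clause, the coordinates $x_{i,\tau}$ for which $\tau$ makes a literal of the clause true sum to more than $1/2$.

Let $Q_i:=\{x\mid x_{i,\tau}<9/10\text{ for all }\tau\}$.

A satisfying assignment gives a point of $\mathcal F$: set its $k$ coordinates to $0.95$ and all others to a small positive number. In particular, we may reject the formula if $\mathcal X$ is empty. Conversely, a point of $\mathcal F$ has one coordinate above $9/10$ in each block, and these coordinates define an assignment. A clause involves at most three blocks, so a violated clause would have sum below $3/10$. The assignment is therefore satisfying.

Here $N=2^{O(k)}$, $\nu\le2^k\le N$ and $d\le k$. Either running time would solve 3-SAT in time $2^{O(k\psi(k))+O(k)}=2^{o(q)}$. $\square$

Finally, Theorem 1 could not have been obtained by decomposing $\mathcal F$ into convex pieces, even for disjoint obstacles. Let $\mathcal X=(-1,1)^{\binom k2}$, with coordinates $x_{ij}=-x_{ji}$, and let
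$$Q_i:=\{x\mid x_{ij}>0\text{ for all }j\ne i\}.$$
These obstacles are disjoint, and $\mathcal F$ occupies a fraction $1-k2^{1-k}$ of $\mathcal X$.

By separation, a convex subset of $\mathcal F$ satisfies, for each $i$, a non-trivial inequality $\sum_{j\ne i}c_{ij}x_{ij}\le0$ with all $c_{ij}\ge0$. Each such inequality has probability $1/2$ under the uniform law on $\mathcal X$. The variables $x_{ij}$, indexed by ordered pairs, form independent pairs $(X,-X)$ and are thus negatively associated. Consequently, decreasing events on disjoint sets of them have joint probability at most the product of their probabilities (Joag-Dev and Proschan, 1983). Every convex subset of $\mathcal F$ therefore occupies at most a fraction $2^{-k}$ of $\mathcal X$, and at least $2^k-2k$ pieces are needed.

## 5 Conclusion

The complement of many polyhedra can be sampled and measured in quasi-polynomial time whenever the obstacles have polylogarithmic dual VC dimension. Neither the volume nor the connectivity of the complement enters the bound. Under the ETH, the exponent $O(\log\nu)$ is optimal, and the best exponent in terms of $d$ lies between order $d$ and order $d\log N$.

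Our hard instances use overlapping obstacles, so it remains open whether disjoint obstacles admit a polynomial-time algorithm. The constants in our exponents are also large, and we make no claim of practical efficiency.
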